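# Resampling without sorting: The exact rate of representation points in discretization approximation

Claude

*Autonomous unpublished manuscript*

**Abstract** Discretization approximation (Xiong 2025) replaces a density by $M$ weighted quasi-Monte Carlo points. It then extracts $N$ equally weighted representation points by one systematic pass through the unsorted list. The known bound on their Kolmogorov error contains the term $M/N$ and is vacuous for $N\le M$. We ask how accurate these points really are. For arbitrary points, weights and order, we show that $M/N$ can be replaced by $\sqrt M/N$ for almost all $N$. This gives the rate $N^{-2/3}$ in every dimension. For randomly shifted lattice points and smooth periodic densities that vary in $s$ directions, the error is at most
$$\frac1M+\frac{\min\{M,\,N^{s/(s+1)}\}^{1/2}}{N}$$
for almost all $N$, and we prove a matching lower bound for analytic densities of $s$ coordinates. These rates hold up to factors $N^\varepsilon$. Thus unsorted resampling beats Monte Carlo even when $N\ll M$, and for $s\ge3$ additional support points can make the error polynomially worse. Some sample sizes must be excluded: at $N=M$ the lattice method is inconsistent for every nonconstant analytic periodic density.

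**KEY WORDS:** large sieve; lattice rule; quasi-Monte Carlo; representation point; systematic resampling.

## 1 Introduction

We study the conversion of a weighted quasi-Monte Carlo approximation into an equally weighted sample. Xiong (2025) evaluates an unnormalized density at $M$ support points, accumulates the normalized values in the order of generation, and reads off the points at the levels $(2i-1)/(2N)$. Theorem 3 of that paper bounds the Kolmogorov error of these representation points by a multiple of $\delta_M+M/N$, where $\delta_M$ is the discrepancy of the support. Since $\delta_M\ge1/(2M)$, this bound never improves on the Monte Carlo order $N^{-1/2}$. (Higher-order nets help for smooth integrands, but not for the Kolmogorov distance.) Moreover, the figures in that paper take $N=200$ points from $10^3$ or $10^6$ support points, where the bound does not even give consistency.

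The construction is the deterministic form of systematic resampling (Kitagawa 1996). Systematic resampling can fail for an unfavorable order of its input (Douc, Cappé, and Moulines 2005; Gerber, Chopin, and Whiteley 2019). The established way to make such one-pass schemes beat Monte Carlo is to sort the input along a Hilbert curve (Gerber and Chopin 2015; Gerber et al. 2019; Li, Wang, Deng, and Liu 2022). Stratification along that curve has root mean square error $O(N^{-1/2-1/(2d)})$ for a fixed box in dimension $d$ (He and Owen 2016). Stratified acceptance-rejection attains discrepancy $N^{-1/2-1/(2d+2)}$ up to a logarithm (Zhu and Dick 2016). Convergence of resampling with quasi-random inputs was also studied by Vandewoestyne and Cools (2010). We know of no earlier result showing that unsorted systematic resampling beats Monte Carlo in Kolmogorov distance.

We ask whether the order in which a quasi-Monte Carlo rule produces its points is already good enough. For lattice rules it is, for almost all $N$, and we determine the exponent of the error for every polynomial relation between $M$ and $N$. For large $M$ the rate is $N^{-1/2-1/(2s+2)}$, where $s\le d$ counts the directions in which the density varies. The algorithm does not need to know these directions, and the rate improves on the Hilbert rate when $s\le d-2$. For any low-discrepancy support in any order, the choice $M\approx N^{2/3}$ gives $N^{-2/3}$, which improves on the Hilbert rate when $d\ge4$.

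These results concern a rule that uses $O(M+N)$ operations and never inspects the coordinates of the points. Balancing constructions that do use the coordinates reach $N^{-1}$ up to logarithms (Aistleitner, Bilyk, and Nikolov 2018).

Section 2 states the results on the unit hypercube, and Section 3 carries the upper bounds to unbounded regions. Section 4 compares the exponents in an example, and Section 5 lists what remains open. All proofs are in the Appendix.

## 2 Representation points on the unit hypercube

### 2.1 Arbitrary support points

Let $a_0,\dots,a_{M-1}$ be points with probabilities $p_0,\dots,p_{M-1}$. Put $\pi_M=\sum_np_n\delta_{a_n}$ and $q_n=\sum_{j<n}p_j$. Define the 1-periodic map $\gamma$ by $\gamma(t)=a_n$ for $t\in[q_n,q_{n+1})$. The empirical measure of the representation points is
$$\mu_N=\frac1N\sum_{i=1}^N\delta_{\gamma((2i-1)/(2N))}.$$
The Kolmogorov distance $d_{\rm K}$ is the largest difference of mass over the orthants $B=\prod_j(-\infty,y_j]$.

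In discretization approximation, $p_n\propto f(a_n)$ for an unnormalized density $f$ on $[0,1]^d$ with law $\mu_f$. For smooth $f$,
$$d_{\rm K}(\pi_M,\mu_f)\le C_f\,\delta_M,\tag{1}$$
where $\delta_M$ is the star discrepancy of the support (Dick, Rudolf, and Zhu 2019, Theorem 2; Xiong 2025, Theorem 1).

For a positive integer $H$, write $N\sim H$ for $H<N\le2H$. A statement holds for *almost all* $N\sim H$ if it has at most $CH^{1-\eta}$ exceptions. Here $C,\eta>0$ depend only on the fixed parameters of the statement, and not on $H$, $M$ or the support. Drawing $N$ at random therefore avoids the exceptions with probability tending to one.

**Theorem 1.** *Let $\varepsilon>0$. For any $M$ points in $\mathbb R^d$, in any order and with any probabilities,*
$$\frac1H\sum_{N\sim H}d_{\rm K}(\mu_N,\pi_M)^2\le C_{d,\varepsilon}\,\frac{M}{H^{2-\varepsilon}}.$$

For instance, take $M=\lceil H^{2/3}\rceil$ Sobol' or Halton points. By (1), Theorem 1 and Markov's inequality,
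$$d_{\rm K}(\mu_N,\mu_f)\le N^{-2/3+\varepsilon}\quad\text{for almost all }N\sim H.$$
Theorem 1 also gives consistency for $M\le H^{2-\varepsilon}$. To beat Monte Carlo when $M\ge N$, we must use the order of the points.

### 2.2 Lattice support points

Identify $[0,1)^d$ with the torus $\mathbb T^d$. Let $M$ be prime, let $z\in\mathbb Z^d$, and take the shifted lattice rule in its natural order,
$$a_n=x+nz/M \pmod 1,\qquad n=0,\dots,M-1.\tag{2}$$
The shift $x$ is uniform on $\mathbb T^d$ and is the only source of randomness. We write $E$ for expectation over $x$, and $\|Y\|_2=(E|Y|^2)^{1/2}$.

Let $\|t\|$ be the distance from $t$ to $\mathbb Z$, and let $\omega(m)=\prod_j(1+|m_j|)\log_2^2(2+|m_j|)$. Fix $\kappa\in(0,1)$. We call $z$ *admissible* if
$$\|m\cdot z/M\|\ge\kappa/\omega(m)\quad\text{for all }m\in\mathbb Z^d\setminus\{0\}\text{ with }\omega(m)\le\kappa M.\tag{3}$$
A uniformly random $z$ modulo $M$ violates the inequality for a given $m$ with probability at most $3\kappa/\omega(m)$. Since $\sum_m1/\omega(m)<\infty$, it is admissible with probability $1-O_d(\kappa)$. The condition concerns the order as well as the set of points. For large $M$ it excludes $z_1=1$, which lists the points cyclically by their first coordinate.

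By (3), every nonzero solution of $m\cdot z\equiv0\pmod M$ has $\prod_j\max(1,|m_j|)\ge cM/\log^{2d}M$. The discrepancy of a lattice rule is at most $C\log^dM$ divided by the least such product (Niederreiter 1992, Chapter 5). Hence, for every shift,
$$\delta_M\le C(\log M)^{3d}/M.\tag{4}$$

Let $s$ be the dimension of the linear span $V$ of the gradients $\nabla f(y)$, $y\in\mathbb T^d$. Put
$$r_s(M,N)=\frac{\min\{M,\,N^{s/(s+1)}\}^{1/2}}{N}.$$

**Theorem 2.** *Let $f\in C^\infty(\mathbb T^d)$ be nonnegative and nonconstant, and fix $A>1$ and $\varepsilon>0$. Let $M$ be a prime with $H^{1/A}\le M\le H^A$, and let $z$ be admissible. Then for almost all $N\sim H$,*
$$\|d_{\rm K}(\mu_N,\pi_M)\|_2\le N^{\varepsilon}r_s(M,N),\qquad \|d_{\rm K}(\mu_N,\mu_f)\|_2\le N^{\varepsilon}\Big(\frac1M+r_s(M,N)\Big).$$

**Theorem 3.** *Suppose in addition that $f$ is real analytic on $\mathbb T^d$ and is a function of $s$ of the coordinates, the latter being automatic when $s=d$. Then for almost all $N\sim H$,*
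$$\|d_{\rm K}(\mu_N,\pi_M)\|_2\ge N^{-\varepsilon}r_s(M,N),\qquad \|d_{\rm K}(\mu_N,\mu_f)\|_2\ge N^{-\varepsilon}\Big(\frac1M+r_s(M,N)\Big).$$

For $M\ge N$ the exact rate is therefore $N^{-1/2-1/(2s+2)}$. The best rate over all $M$ is $N^{-3/4}$ for $s=1$ and $N^{-2/3}$ for every $s\ge2$. For $s\ge3$ it is attained only at $M=N^{2/3+o(1)}$. Theorem 3 with $s=d$ also shows that Theorem 1 is sharp, up to $H^\varepsilon$, for primes $M$ between $H^{1/A}$ and $H^{d/(d+1)}$.

The exponent has a geometric explanation. Along (2), the cumulative weights satisfy $Mq_n=n+g(a_n)-g(x)$ for a smooth function $g$. This is the small-divisor device used by Kolmogorov (1953) to straighten flows on a torus. It identifies the representation points with the points of a $(d+1)$-dimensional lattice of density $N$ that lie between two smooth graphs. The exponent is the one familiar from counting lattice points in randomly shifted curved bodies (Kendall 1948; Dolgopyat and Fayad 2014).

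Those results do not apply directly here. Our graphs depend on the lattice and need not be curved, the error is a supremum over boxes, and the midpoint levels leave no random shift in the last coordinate.

### 2.3 Exceptional sample sizes

The restriction to almost all $N$ cannot be removed, and the exceptions include the most natural choices.

**Theorem 4.** *(i) Let $f\ge0$ be nonconstant and real analytic on $\mathbb T^d$. There is $c>0$ such that, for every large prime $M$, every admissible $z$ and every shift $x$, the choice $N=M$ gives $d_{\rm K}(\mu_N,\mu_f)\ge c$.*

*(ii) Let the first coordinates of the support be consecutive terms of the base-2 van der Corput sequence, as for Sobol' and Halton points in their natural order. Let $f(y)=1+\frac1{20}\cos2\pi y_1$. There is $c>0$ such that $d_{\rm K}(\mu_N,\mu_f)\ge c$ whenever $N$ is large and $M/N$ is an odd integer or a multiple of 4.*

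For multiples of 4, part (ii) reflects the known danger of thinning a Sobol' sequence (Owen 2022). For odd ratios, the selected points ignore this density altogether.

## 3 Representation points on general regions

For a target on $\mathbb R^d$, Xiong (2025) takes a proposal density $\psi$ and a map $h$ that sends the uniform law to $\psi$. The points $h(a_n)$ receive weights proportional to $f^*(a_n)$, where $f^*=(f/\psi)\circ h$. Theorem 1 applies as it stands. If $h$ acts coordinatewise by increasing maps, it preserves $d_{\rm K}$, so Theorem 2 applies whenever $f^*$ is smooth and periodic.

This is the case for the product Cauchy proposal and any Schwartz density $f$, including the normal and banana densities of that paper. Indeed, $f/\psi$ is a Schwartz function. Under $t_j=\tan\pi(y_j-1/2)$, the derivative $\partial/\partial y_j$ becomes $\pi(1+t_j^2)\,\partial/\partial t_j$, which preserves the Schwartz class. Hence $f^*$ vanishes to infinite order on the boundary of the cube. This periodizing effect is used for quadrature by Suzuki, Hyvönen, and Karvonen (2024). For a Cauchy proposal with a nondiagonal scale matrix, the conclusion holds in the standardized coordinates.

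The number $s$ now refers to $f^*$. For example, suppose that the proposal is a product Cauchy prior and the likelihood is a Schwartz function of $s$ of the parameters. Then the $d$-dimensional Kolmogorov error obeys Theorem 2 with that $s$.

## 4 An example

The von Mises density $f(y)=\exp(\sum_{j\le s}\cos2\pi y_j)$ on $\mathbb T^d$ satisfies Theorems 2 and 3. Table 1 lists the exponent $b$ in the error $N^{-b+o(1)}$ for almost all $N\sim H$. The entries come from the theorems, not from simulation.

**Table 1.** Error exponents. A dash marks a vacuous bound, and Monte Carlo has $b=1/2$.

| Order of $M$ | $H^{1/2}$ | $H^{2/3}$ | $H^{3/4}$ | $H$ | $H^2$ |
|---|---|---|---|---|---|
| Bound of Xiong (2025) | 1/2 | 1/3 | 1/4 | – | – |
| Theorem 1 with (1) | 1/2 | 2/3 | 5/8 | 1/2 | – |
| Exact, $s=1$ | 1/2 | 2/3 | 3/4 | 3/4 | 3/4 |
| Exact, $s=2$ | 1/2 | 2/3 | 2/3 | 2/3 | 2/3 |
| Exact, $s=5$ | 1/2 | 2/3 | 5/8 | 7/12 | 7/12 |

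## 5 Discussion

The natural order of a lattice rule lets systematic resampling beat Monte Carlo without sorting. The results also suggest avoiding integer ratios $M/N$, for example by drawing $N$ at random. They are asymptotic, and their constants depend on $d$ and $f$.

Three questions remain open. We do not identify the exceptional set of $N$. The lower bound is proved only for analytic densities. Finally, Theorem 2 uses the cyclic structure of (2), so it does not decide whether Sobol' points in their natural order beat Monte Carlo when $N\ll M$.

## Appendix

### Notation and standard tools

Write $e(t)=e^{2\pi it}$, and $\operatorname{Av}$ for the average over $N\sim H$. The relation $X\lesssim Y$ means that $X\le C_\delta H^\delta Y$ for every $\delta>0$. Constants depend only on the fixed parameters, and $H$ is assumed large. By Markov's inequality, if $X_N\ge0$ and $\operatorname{Av}X_N\lesssim Y$, then for each fixed $\theta>0$ we have $X_N\le H^\theta Y$ for almost all $N$.

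An integer $\ell\ge1$ has $O_\delta(\ell^\delta)$ divisors. Therefore, if $c_\ell\ge0$ and $1\le L\le L'\le H^{O(1)}$,
$$\operatorname{Av}\sum_{L\le k\le L'}c_{kN}\lesssim\frac1H\sum_{LH<\ell\le2L'H}c_\ell.\tag{5}$$

For a bounded function $\phi\ge0$, put $\Delta_N(\phi)=\int\phi\,d(\mu_N-\pi_M)$. For $j=0,1$, put $T^j_\phi(\ell)=\sum_n\phi(a_n)e(-\ell q_{n+j})$. For integers $\ell\ne0$, put
$$\Phi_\phi(\ell)=\int_0^1\phi(\gamma(t))e(-\ell t)\,dt=\frac{T_\phi^0(\ell)-T_\phi^1(\ell)}{2\pi i\ell}.\tag{6}$$
Sets are identified with their indicators. Negative frequencies are handled by complex conjugation.

Let $\beta(t)=t-\lfloor t\rfloor-1/2$. The multiplicity of $a_n$ among the representation points is
$$\lceil Nq_{n+1}-\tfrac12\rceil-\lceil Nq_n-\tfrac12\rceil=Np_n+\beta(\tfrac12-Nq_{n+1})-\beta(\tfrac12-Nq_n).\tag{7}$$
By Vaaler (1985), for each integer $J\ge1$ there are weights $w_k=w_{-k}\in[0,1]$, with $w_k\ge1/2$ for $|k|\le J/2$, such that for all $t$,
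$$\Big|\beta(t)+\sum_{0<|k|\le J}\frac{w_k\,e(kt)}{2\pi ik}\Big|\le\mathcal V(t):=\frac1{2J+2}\sum_{|k|\le J}\Big(1-\frac{|k|}{J+1}\Big)e(kt).$$
The Fejér kernel formula gives $\mathcal V(t)\le(J\|t\|)^{-2}$. Substituting in (7), we get
$$\Big|\Delta_N(\phi)-\sum_{0<|k|\le J}(-1)^kw_k\Phi_\phi(kN)\Big|\le W_N(\phi):=\frac1N\sum_{j=0}^1\sum_n\phi(a_n)\mathcal V(\tfrac12-Nq_{n+j}).\tag{8}$$

Suprema are handled by the Rademacher–Menshov decomposition. Cut each axis into $M$ consecutive intervals, each containing at most one distinct coordinate value of the support. For (2), use the intervals $[i/M,(i+1)/M)$, which do not depend on $x$. Let $\mathcal D$ consist of the products of dyadic blocks of these intervals. Then $\mathcal D$ is a union of at most $(\log_24M)^d$ partitions. On the support, each orthant agrees with a disjoint union of at most that many members of $\mathcal D$. So every complex measure $\xi$ on the support satisfies
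$$\sup_B|\xi(B)|^2\le(\log_24M)^d\sum_{D\in\mathcal D}|\xi(D)|^2.\tag{9}$$

### Proof of Theorem 1

We may assume $M\le H^2$, since $d_{\rm K}\le1$.

We first move the $q_n$ away from the sampling levels. Let $\delta=1/(32H^2)$. The distinct numbers $v=(2i-1)/(2N)$, with $1\le i\le N$ and $N\sim H$, are at least $4\delta$ from each other and from 0 and 1. Move each $q_n\in(v-\delta,v]$ to $v-\delta$, and each $q_n\in(v,v+\delta)$ to $v+\delta$. This preserves the order of the $q_n$ and all relations $q_n\le v$, so it changes no $\mu_N$. It changes $\pi_M$ by at most $2M\delta\le\sqrt M/H$ in $d_{\rm K}$.

We may thus assume $\|\frac12-Nq_n\|\ge1/(32H)$ for all $n$ and all $N\sim H$. With $J=H^2$ we have $W_N(B)\le CM/H^3\le C/H$. Writing $\Phi^*(\ell)=\sup_B|\Phi_B(\ell)|$, we obtain from (8)
$$d_{\rm K}(\mu_N,\pi_M)\le2\sum_{k=1}^J\Phi^*(kN)+C/H.$$

Let $Y\ge1$ and $u=1/(8Y)$. For $Y<\ell\le4Y$ we have $|e(\ell u)-1|\ge c$. The set of $t\in[0,1)$ with $\gamma(t+u)\ne\gamma(t)$ has measure at most $Mu$. For any partition $\mathcal P$, Parseval's identity therefore gives
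$$\sum_{D\in\mathcal P}\sum_{Y<\ell\le4Y}|\Phi_D(\ell)|^2\le C\int_0^1\sum_{D\in\mathcal P}|1_D(\gamma(t+u))-1_D(\gamma(t))|^2dt\le\frac{CM}Y.$$
By (9), $\sum_{Y<\ell\le4Y}\Phi^*(\ell)^2\lesssim M/Y$. The Cauchy–Schwarz inequality and (5) now yield
$$\operatorname{Av}\Big(\sum_{L\le k<2L}\Phi^*(kN)\Big)^2\lesssim\frac LH\sum_{LH<\ell\le4LH}\Phi^*(\ell)^2\lesssim\frac M{H^2}.$$
Summing over the $O(\log H)$ dyadic values $L\le J$ proves the theorem. ∎

### Lemmas for lattice support points

Assume the setting of Theorem 2 and normalize $\int f=1$. All congruences are modulo $M$. Put $\alpha=z/M$ and
$$\bar f(y)=\frac1M\sum_nf(y+n\alpha),\qquad F=\frac f{\bar f},\qquad g(y)=\frac1{\bar f(y)}\sum_{m\cdot z\not\equiv0}\frac{\hat f(m)e(m\cdot y)}{e(m\cdot\alpha)-1}.$$
The function $\bar f$ retains the Fourier modes of $f$ with $m\cdot z\equiv0$. By (3), it tends to 1 in every $C^j$ as $M\to\infty$, uniformly in $z$.

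Whenever $m\cdot z\not\equiv0$ we have $\|m\cdot\alpha\|\ge\kappa/\omega(m)$, either by (3) or because $\|m\cdot\alpha\|\ge1/M$. Thus $F$ and $g$ are bounded in every $C^j$, uniformly for large $M$ and admissible $z$. Like $f$, they are invariant under translation by $V^\perp$.

Since $\bar f$ is invariant under translation by $\alpha$, we have $F-1=g(\cdot+\alpha)-g$ and $p_n=F(a_n)/M$. Hence
$$Mq_n=n+g(a_n)-g(x),\qquad Mq_{n+1}=Mq_n+F(a_n).\tag{10}$$
For $\lambda=\ell/M$ it follows that
$$\Phi_\phi(\ell)=\frac{e(\lambda g(x))}M\sum_n\phi(a_n)G_\lambda(a_n)e(-\ell n/M),\qquad G_\lambda(y)=\int_{g(y)}^{g(y)+F(y)}e(-\lambda t)\,dt.\tag{11}$$
The quantity $\nu(\ell)=M^{-1}\sum_ne(-\ell q_n)$ has the same representation, with $\phi G_\lambda$ replaced by $e(-\lambda g)$.

**Lemma 1.** *For every integer $\Lambda\ge1$,*
$$\sum_{\ell=1}^{\Lambda M}\sup_{x,B}|\Phi_B(\ell)|\le C\Lambda^{s/2}\log^dM,\qquad\sum_{\ell=1}^{\Lambda M}\sup_x|\nu(\ell)|\le C\Lambda^{1+s/2}.$$

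*Proof.* Suppose that $G$ has spectrum in $V\cap\mathbb Z^d$ and $\|G\|_{C^j}\le CR^j$ for $0\le j\le d$, where $R\ge1$. By the Cauchy–Schwarz inequality and Parseval's identity,
$$\sum_m|\hat G(m)|\le C\Big(\sum_{m\in V\cap\mathbb Z^d}(1+|m|/R)^{-2d}\Big)^{1/2}\le CR^{s/2}.$$
Let $R\ge1$ be an integer. For $\lambda\in[R-1,R]$, both $G_\lambda$ and $\partial_\lambda G_\lambda$ have $C^j$ norm $O(R^{j-1})$. On a unit interval, $\sup|u|\le\int(|u|+|u'|)$. Therefore
$$\sum_m\sup_{R-1\le\lambda\le R}|\hat G_\lambda(m)|\le CR^{s/2-1}.\tag{12}$$

As a function of $nz\in(\mathbb Z/M\mathbb Z)^d$, the value $1_B(a_n)$ is the indicator of a product of cyclic intervals. Its discrete Fourier coefficient at $m'\in(-M/2,M/2]^d$ has modulus at most $b(m')=\prod_j\max(1,|m'_j|)^{-1}$. By (11),
$$\sup_{x,B}|\Phi_B(\ell)|\le\sum_{m'}b(m')\sum_{m:\,(m+m')\cdot z\equiv\ell}|\hat G_{\ell/M}(m)|.$$
For each pair $(m,m')$, exactly one $\ell\in((R-1)M,RM]$ satisfies the congruence. Also $\sum b(m')\le C\log^dM$. Summing (12) over $R\le\Lambda$ proves the first bound.

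The second follows in the same way. There is no indicator, and for $e(-\lambda g)$ the right side of (12) becomes $CR^{s/2}$. ∎

From now on let $J=2MH$, and let $K$ be an integer with $M/H\le K\le MH$. Define
$$\Delta_N^{\rm lo}(\phi)=\sum_{0<|k|\le K}(-1)^kw_k\Phi_\phi(kN),\qquad\Delta_N^{\rm hi}=\Delta_N-\Delta_N^{\rm lo},$$
$$\Omega_N=\Big\{x:\sum_{0<|k|\le2K}|\nu(kN)|\le\tfrac12\Big\}.$$
By (5) and Lemma 1,
$$\operatorname{Av}\sum_{0<|k|\le2K}\sup_x|\nu(kN)|\lesssim H^{-1}(KH/M)^{1+s/2}.$$
Consequently, for fixed $\tau<2/(s+2)$,
$$KH/M\le CH^\tau\quad\Longrightarrow\quad\Omega_N=\mathbb T^d\ \text{ for almost all }N.\tag{13}$$

The next lemma replaces the orthogonality that random sampling levels would provide.

**Lemma 2.** *Let $Z$ be one of $\Phi_\phi,T^0_\phi,T^1_\phi$. If $k$ ranges over a set of diameter at most $2K$, then for any constants $c_k$,*
$$\tfrac12\sum_kE\,1_{\Omega_N}|c_kZ(kN)|^2\le E\,1_{\Omega_N}\Big|\sum_kc_kZ(kN)\Big|^2\le\tfrac32\sum_kE\,1_{\Omega_N}|c_kZ(kN)|^2.$$

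*Proof.* Replacing $x$ by $x+r\alpha$ preserves its law and rotates the list cyclically. It replaces $q_n$ by $q_{n+r}-q_r$, where $q_{n+M}=q_n+1$. So it multiplies both $Z(\ell)$ and $\nu(\ell)$ by $e(\ell q_r)$, and it preserves $\Omega_N$. Averaging over $r=0,\dots,M-1$ shows that the middle expression equals
$$E\,1_{\Omega_N}\sum_{k,k'}c_kZ(kN)\,\overline{c_{k'}Z(k'N)}\,\nu((k'-k)N).$$
On $\Omega_N$, the Hermitian matrix $\big(\nu((k'-k)N)\big)$ has unit diagonal and absolute off-diagonal row sums at most $1/2$. Its eigenvalues therefore lie in $[1/2,3/2]$. ∎

**Lemma 3.** *For every bounded $\phi\ge0$ that does not depend on $x$ or $N$,*
$$\operatorname{Av}E\,1_{\Omega_N}|\Delta^{\rm hi}_N(\phi)|^2\lesssim\frac M{KH^2}\int\phi^2.$$

*Proof.* The large sieve (Montgomery and Vaughan 1973) states that, for points $t_n$ that are $\delta$-separated modulo 1 and an interval $I$ of integers,
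$$\sum_{\ell\in I}\Big|\sum_nc_ne(\ell t_n)\Big|^2\le(|I|+\delta^{-1})\sum_n|c_n|^2.$$
By (10), $Mq_n=n+O(1)$. So the $q_n$ split into $O(1)$ families that are $1/M$-separated modulo 1, even if $f$ vanishes. Hence, for $Y\ge M$,
$$\sum_{|\ell|\le Y}E|T^j_\phi(\ell)|^2\le CYM\int\phi^2.\tag{14}$$

By (8), it suffices to bound the terms with $K<|k|\le J$ and the remainder $W_N$. Consider a range $L<k\le\min(2L,J)$, where $L=2^iK$. Split it into $O(L/K)$ blocks of diameter at most $2K$. By the Cauchy–Schwarz inequality, Lemma 2, (5), (6) and (14), its contribution in mean square is
$$\lesssim\frac L{KH}\sum_{LH<\ell\le4LH}E|\Phi_\phi(\ell)|^2\le\frac{CL}{KH}\cdot\frac M{LH}\int\phi^2=\frac{CM}{KH^2}\int\phi^2.$$
There are $O(\log H)$ such ranges.

Next, $W_N(\phi)=(NJ)^{-1}\sum_j\sum_{|k|\le J}c_kT_\phi^j(kN)$ with $|c_k|\le1$, and $E|T^j_\phi(0)|^2\le M^2\int\phi^2$. Splitting into $O(J/K)$ blocks in the same way gives
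$$\operatorname{Av}E\,1_{\Omega_N}W_N(\phi)^2\lesssim\frac1{H^2J^2}\cdot\frac JK\,(M^2+JM)\int\phi^2\le\frac{2M}{KH^2}\int\phi^2.\qquad∎$$

### Proof of Theorem 2

Put $Q=\min\{M,H^{s/(s+1)}\}$, so that $r_s(M,N)\asymp\sqrt Q/H$. By (1) and (4), it suffices to prove the first inequality. If $Q=M$, integrate Theorem 1 over $x$ and apply Markov's inequality.

Otherwise take $K=\lceil M/Q\rceil$. Then $KH/M\asymp H^{1/(s+1)}$, so (13) gives $\Omega_N=\mathbb T^d$ for almost all $N$. By (5) and Lemma 1,
$$\operatorname{Av}\sup_{x,B}|\Delta^{\rm lo}_N(B)|\lesssim H^{-1}H^{s/(2s+2)}=\sqrt Q/H.$$
By (9) and Lemma 3, since $\sum_{D\in\mathcal D}\operatorname{vol}D\lesssim1$,
$$\operatorname{Av}E\,1_{\Omega_N}\sup_B|\Delta^{\rm hi}_N(B)|^2\lesssim\frac M{KH^2}\le\frac Q{H^2}.$$
Markov's inequality, applied to these two bounds, finishes the proof. ∎

### Proof of Theorem 3

The first marginal of $\mu_N$ has an atom of mass at least $1/M$, so $d_{\rm K}(\mu_N,\mu_f)\ge1/(2M)$. With (1) and (4), this gives
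$$M^{-1}+d_{\rm K}(\mu_N,\pi_M)\le C(\log M)^{3d}\,d_{\rm K}(\mu_N,\mu_f).$$
It therefore suffices to prove the first inequality. Projection on the $s$ relevant coordinates preserves the weights and admissibility, and does not increase $d_{\rm K}$. So we assume $d=s$.

**Step 1: curvature.** We claim that, for all large $M$ and admissible $z$, there is a point $y_0$ with
$$|\det\nabla^2g(y_0)|\ge c,\qquad|\nabla F(y_0)|\ge c.\tag{15}$$

Any sequence of admissible pairs with $M\to\infty$ has a subsequence along which $\alpha\to\alpha_*$ in $\mathbb T^s$. The limit satisfies $\|m\cdot\alpha_*\|\ge\kappa/\omega(m)$ for all $m\ne0$. By dominated convergence, $F\to f$ and $g\to g_*$ in every $C^j$, where
$$\hat g_*(m)=\frac{\hat f(m)}{e(m\cdot\alpha_*)-1}\quad(m\ne0),\qquad f-1=g_*(\cdot+\alpha_*)-g_*.\tag{16}$$
These coefficients decay exponentially, so $g_*$ is analytic. Since $\nabla f\ne0$ almost everywhere, (15) follows once we show that $\det\nabla^2g_*\not\equiv0$.

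Suppose the contrary. Let $O$ be the open set where the Hessian has its maximal rank $r<s$. In $O$, the fibres of $\nabla g_*$ are locally affine of dimension $s-r$ (Hartman and Nirenberg 1959). To see this, write locally $\nabla g_*(y)=\xi(t(y))$, with $t$ a submersion into $\mathbb R^r$ and $\xi$ an immersion. The function $y\cdot\nabla g_*-g_*$ has differential $\sum_i(y\cdot\partial_i\xi)\,dt_i$. It is therefore a function of $t$, and the $r$ independent linear forms $y\cdot\partial_i\xi(t)$ are constant on each fibre.

Thus $\nabla g_*$ is constant on a segment through each $y\in O$, and by analyticity on the whole line. Being bounded, $g_*$ is constant on this line, and hence on its closure, which is a coset of a nontrivial subtorus. So $\partial_vg_*(y)=0$ for some nonzero integer vector $v$. There are countably many such $v$, so one $\partial_vg_*$ vanishes on a set of positive measure, and hence identically. By (16), $\partial_vf\equiv0$. This contradicts $\dim V=s$ and proves (15).

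**Step 2: a test function.** Let $\chi_0$ be smooth, even and nonincreasing on $[0,\infty)$, equal to 1 on $[-\frac12,\frac12]$ and supported in $[-1,1]$. For small $\rho>0$, put
$$\chi(y)=\prod_j\chi_0\big((y_j-y_{0j})/\rho\big)$$
on the torus. This is an average of indicators of toral boxes. Hence $|\Delta_N(\chi)|\le Cd_{\rm K}(\mu_N,\pi_M)$, with $C$ independent of $\rho$.

By (15), $-\nabla g$ is a diffeomorphism near $y_0$. The image of the cube of side $\rho$ centred at $y_0$ contains a ball $U$ with centre $-\nabla g(y_0)$ and radius $c\rho$. Let $\lambda\ge\rho^{-4}$ be large and let $m\in\lambda U\cap\mathbb Z^s$. Then
$$2\pi i\lambda\,\widehat{\chi G_\lambda}(m)=\int\chi\,e(-\lambda g-m\cdot y)\,dy-\int\chi\,e(-\lambda(g+F)-m\cdot y)\,dy.$$

The first phase has exactly one critical point in the support of $\chi$. It is nondegenerate, and $\chi=1$ there. Apply stationary phase with $s+1$ terms (Hörmander 1990, Theorem 7.7.5). The leading term has modulus $\asymp\lambda^{-s/2}$. Derivatives of $\chi$ of order $j$ are $O(\rho^{-j})$, so the other terms and the remainder are
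$$O\big(\lambda^{-s/2}(\lambda\rho^2)^{-1}+(\lambda\rho^2)^{-s-1}\big)=O(\lambda^{-(s+1)/2}).$$

By (15), the second phase has gradient of length at least $c\lambda$ on the support of $\chi$ when $\rho$ is small. Integration by parts bounds that integral by $C(\rho\lambda)^{-s-1}$. All constants are uniform, by (15) and the $C^j$ bounds on $g$ and $F$. Hence $|\widehat{\chi G_\lambda}(m)|\ge c\lambda^{-1-s/2}$.

For $\lambda=\ell/M$, (11) gives $\Phi_\chi(\ell)=e(\lambda g(x))\sum_{m\cdot z\equiv\ell}\widehat{\chi G_\lambda}(m)e(m\cdot x)$. By Parseval's identity,
$$E|\Phi_\chi(\ell)|^2\ge c\lambda^{-2-s}\,\#\{m\in\lambda U\cap\mathbb Z^s:\ m\cdot z\equiv\ell\}.\tag{17}$$
Also $w_k\ge1/2$ for $|k|\le K$, so Lemma 2 gives
$$C\|d_{\rm K}(\mu_N,\pi_M)\|_2\ge\Big(\frac18\sum_{k=1}^KE\,1_{\Omega_N}|\Phi_\chi(kN)|^2\Big)^{1/2}-\|1_{\Omega_N}\Delta_N^{\rm hi}(\chi)\|_2.\tag{18}$$
Fix $\theta>0$, small in terms of $s$, $A$ and $\varepsilon$. Let $Q$ be as in the proof of Theorem 2.

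**Step 3: the case $M\ge H^{2s/(2s+3)}$.** Let $\rho$ be a small constant, and put
$$K_0=M/Q,\qquad K_1=K_0H^{(s+1)\theta},\qquad K=\lceil K_1H^{2\theta}\rceil.$$
Then $KH/M\le2H^{3/(2s+3)+(s+3)\theta}$. Since $3/(2s+3)<2/(s+2)$, (13) gives $\Omega_N=\mathbb T^s$ for almost all $N$.

The lattice $\Gamma_N=\{(m,k)\in\mathbb Z^{s+1}:m\cdot z\equiv kN\}$ has covolume $M$. Use the norm $\max(|m|/Q^{1/s},|k|/K_0)$, whose unit ball has volume $\asymp M$. We show that, for almost all $N$, no nonzero vector of $\Gamma_N$ has norm at most $H^{-\theta}$.

A vector with $k=0$ is excluded by (3). A vector with $k\ne0$ forces $K_0>1$, and hence $Q=H^{s/(s+1)}$. With $R=H^{1/(s+1)-\theta}$ and $\ell=kN$, it satisfies
$$|m|\le R,\qquad0<|\ell|\le2RM,\qquad m\cdot z\equiv\ell.$$
There are $O(R^{s+1})$ such pairs $(m,\ell)$, and $N$ must divide $\ell$. So the number of exceptional $N$ is $\lesssim H^{1-(s+1)\theta}$.

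For the remaining $N$, Minkowski's second theorem bounds the covering radius of $\Gamma_N$ by $CH^{s\theta}$. Put $\lambda_1=K_1H/M$. Since $H/Q\ge Q^{1/s}$, we have $\lambda_1\ge Q^{1/s}H^{(s+1)\theta}$. Thus $\Gamma_N$ has a fundamental domain on which $|m|\le C\lambda_1H^{-\theta}$ and $|k|\le CK_1H^{-\theta}$.

Consider the truncated cone
$$\{(m,k):\ K_1/2\le k\le K_1,\ m\in(kN/M)U\}.$$
Shrink the interval for $k$ and the ball $U$ by half about their centres. The smaller cone has volume at least $cK_1\lambda_1^s$. Every lattice translate of the fundamental domain that meets it has its lattice point in the original cone. So the original cone contains at least $cK_1\lambda_1^s/M$ points of $\Gamma_N$. By (17),
$$\sum_{k=1}^KE|\Phi_\chi(kN)|^2\ge\frac{cK_1}{M\lambda_1^2}=\frac{cM}{K_1H^2}.$$

By Lemma 3, for almost all $N$ the square of the last term in (18) is at most
$$H^\theta M/(KH^2)\le H^{-\theta}M/(K_1H^2).$$
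Therefore $\|d_{\rm K}(\mu_N,\pi_M)\|_2^2\ge cH^{-(s+1)\theta}Q/H^2$, as required.

**Step 4: the case $M<H^{2s/(2s+3)}$.** Now $Q=M$. Here (13) may not apply, and we control the complement of $\Omega_N$ by shrinking the test function. Take $\rho=H^{-6\theta}$ and $K=\lceil H^{2\theta}\rceil$, and keep only the term $k=1$ in (18). Then $\lambda=N/M\ge H^{3/(2s+3)}$.

The solutions of $m\cdot z\equiv N$ form a coset of the lattice $\{m:m\cdot z\equiv0\}$. This lattice has covolume $M$, and by (3) its shortest vector has length at least $cM^{1/s}/\log^2M$. Its covering radius is therefore $\lesssim M^{1/s}\le H^{2/(2s+3)}$, which is smaller than $\rho\lambda$ by a power of $H$. So $\lambda U$ contains at least $c(\rho\lambda)^s/M$ solutions, and (17) gives
$$E|\Phi_\chi(N)|^2\ge c\rho^sM/H^2.\tag{19}$$

By the Markov and Cauchy–Schwarz inequalities, (5), and (14) with $\phi=1$,
$$\operatorname{Av}P(\Omega_N^c)\le16K\operatorname{Av}\sum_{0<|k|\le2K}E|\nu(kN)|^2\lesssim K^2/M.$$
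Hence $P(\Omega_N^c)\le H^{5\theta}/M$ for almost all $N$.

By (4), $M\ge H^{1/A}$ and the smallness of $\theta$, we have $\sum_n\chi(a_n)\le CM\rho^s$ for every $x$. By (6), $|\Phi_\chi(N)|\le CM\rho^s/H$. Therefore
$$E\,1_{\Omega_N^c}|\Phi_\chi(N)|^2\le CH^{5\theta}\rho^{2s}M/H^2\le CH^{-\theta}\rho^sM/H^2.$$
Since $\int\chi^2\le C\rho^s$, Lemma 3 gives the same bound for $\|1_{\Omega_N}\Delta_N^{\rm hi}(\chi)\|_2^2$ for almost all $N$. Both bounds are negligible compared with (19). By (18),
$$\|d_{\rm K}(\mu_N,\pi_M)\|_2^2\ge cH^{-6s\theta}M/H^2,$$
which proves the theorem. ∎

### Proof of Theorem 4

(i) Normalize $\int f=1$. Suppose that $d_{\rm K}(\mu_N,\mu_f)\to0$ along a sequence with $N=M\to\infty$. Pass to a subsequence on which $x\to x_*$ and $g\to g_*$ as in (16). By (7) and (10), the multiplicity of $a_n$ is
$$\lceil g(a_n)+F(a_n)-g(x)-\tfrac12\rceil-\lceil g(a_n)-g(x)-\tfrac12\rceil.$$

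Let $t_*=g_*(x_*)+1/2$. By (16), the functions $f$, $g_*-t_*$ and $g_*+f-t_*$ are analytic and nonconstant. So there is a closed cube $D$ of positive volume on which none of them takes an integer value. For large $M$, every support point in $D$ then has the same multiplicity $j$, independent of $M$.

By (4), $\mu_N(D)\to j\operatorname{vol}D$. This differs from $\int_Df$, because $f-j$ has constant nonzero sign on $D$. We have reached a contradiction.

(ii) The van der Corput sequence satisfies $v_{2j+1}=v_{2j}+1/2$. So the sum of $\cos2\pi v_n$ over any run of consecutive indices has modulus at most 2. It follows that
$$|Mq_n-n|\le\frac{0.2M}{M-0.1}<\frac12.$$
Also, the four residues of $n$ modulo 4 correspond bijectively to the four quarters of $[0,1)$ in which $v_n$ can lie. Put $t=M/N$.

If $t$ is odd, the $i$th selected index is $(i-\frac12)t-\frac12$. These indices cycle through the residues modulo 4, so each quarter receives mass $1/4+O(1/N)$. Under $\mu_f$, the first quarter has mass $1/4+1/(40\pi)$.

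If $4\mid t$, the $i$th selected index is $(i-\frac12)t$ or $(i-\frac12)t-1$. At most two residues modulo 4 occur, so at least two quarters receive no mass. In both cases $d_{\rm K}(\mu_N,\mu_f)$ is bounded away from zero. ∎
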